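# Sharp Rates for In-Sample Offline Reinforcement Learning Under Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether offline reinforcement learning methods that only keep the learned policy near the behavior policy, such as implicit Q-learning (IQL), can find a near-optimal policy when the data are only guaranteed to cover that policy. Pessimistic methods do so at rate $n^{-1/2}$, up to logarithmic factors, from $n$ transitions. We prove that IQL is consistent in this setting but needs superpolynomially many samples. With discount factor $\gamma$, $\lambda=\log(1/\gamma)$ and the best expectile level, its worst-case suboptimality is of exact order $(\log n)^{-1/4}e^{-\sqrt{\lambda\log n}}$. We then consider all monotone backups that use only the action values and action frequencies at a state. The best rate in this class is of exact order $(\log n)^{-1/2}e^{-\sqrt{2\lambda\log n}}$. It is attained by $\chi^2$ regularization, while KL regularization has exact order $1/\log n$. The lower bounds use two actions, $O(\sqrt{\log n})$ states and coverage coefficient at most 4. The upper bound for IQL extends to general function approximation.

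## 1 Introduction

Learning a policy from previously logged decisions is a central task wherever exploration is costly or unsafe. Logged data rarely cover every policy, so the standard benchmark is *single-policy coverage*: the learner should succeed whenever the data cover an optimal policy. Pessimistic algorithms meet this benchmark with polynomially many samples by penalizing state–action pairs about which the data say little [9, 15, 17].

Many of the methods used in practice work differently. They run dynamic programming on the logged transitions, but replace the maximum over actions by a softer operation that favors frequent actions. IQL uses an expectile [11], extreme Q-learning uses a KL-regularized maximum [5], and sparse Q-learning is derived from a $\chi^2$-regularized maximum [18]. These *in-sample* methods need no uncertainty estimates. They use the relative frequency of each action at a state and ignore how often the state itself was seen.

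It is therefore natural to ask whether these methods also meet the benchmark, and at what rate. The existing evidence points both ways. In contextual bandits, $\chi^2$ regularization can replace pessimism [8]. In sequential problems, a run of moderately unusual actions can lead to a state that was almost never visited [13].

In this paper, we answer the question for discounted problems, up to constant factors. We make the following contributions:

- We show that IQL is consistent under single-policy coverage, and we determine its exact worst-case rate. The rate is slower than every power of $n$, even if an oracle picks the expectile level after seeing the data.
- We prove a lower bound for every monotone backup, with any tuning. The $\chi^2$ backup attains it, and so is minimax optimal in this class.
- We determine the exact rate of the KL backup, which is only logarithmic.
- We extend the guarantee for IQL to general function classes, with no dependence on the number of states.

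## 2 Related work

**In-sample and behavior-regularized methods.** Besides the three backups above, this family includes support constraints [4], advantage-weighted actor–critic methods [14] and best-of-$k$ backups [6]. The original analysis of IQL [11] is at the population level. It shows that the values approach the support-constrained optimum as the expectile level tends to 1. The policy that IQL implicitly evaluates was identified in [7]. We are not aware of earlier matching finite-sample bounds for these methods in discounted problems under single-policy coverage.

**Learning under partial coverage.** Polynomial guarantees have been obtained from confidence bounds [9, 15], confidence sets of value functions [17], and minimax objectives with weight functions on state–action pairs [16, 19]. All of these use information that a monotone backup discards.

**Limits of action-level regularization.** The closest work is that of Liu et al. [13]. They give examples in which constraints on action probabilities fail because they ignore state frequencies, and the chain in our lower bound is a version of that idea. A chain alone can be defeated by regularizing more heavily, so we combine it with a second construction that measures the price of doing so. Laidlaw et al. [12] separate action-level from occupancy-level regularization in the context of reward hacking. Huang et al. [8] separate $\chi^2$ from KL regularization in contextual bandits. Like them, we cancel estimation error against the regularizer, but we do so along trajectories, at a stopping time.

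**Bounded reweighting.** A self-normalized mean with weights in a box is maximized by weights that are a step function of the outcome [1; 10, Lemma 1]. With a constant box, the maximum is an expectile [2]. We use this step structure to control IQL's likelihood ratios, which gives the exact logarithmic factor in its rate.

## 3 Problem Set-up

Consider a Markov decision process with finite state and action sets $\mathcal S$ and $\mathcal A$, initial law $\rho$, transition kernel $P$, and discount factor $\gamma\in(0,1)$. Rewards are random, lie in $[-1,1]$, and have mean $r(s,a)$. A policy $\pi$ has return $J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tR_t$ and occupancy
$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(S_t=s,A_t=a).$$
The data are $n$ independent transitions $(S,A,R,S')$ with $(S,A)\sim\nu=d^\mu$, where $\mu$ is an unknown behavior policy.

**Definition 1 (Single-policy coverage).** An instance has coverage $C$ if $d^{\pi^*}\le C\nu$ for some optimal policy $\pi^*$.

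We measure performance by $\operatorname{SubOpt}(\pi)=J(\pi^*)-J(\pi)$. Throughout,
$$H=\frac1{1-\gamma},\qquad \lambda=\log\frac1\gamma,\qquad N=\log n .$$
The discount factor is fixed. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the meaning of "large $n$", depend only on $\gamma$.

Let $\hat r,\hat P,\hat\mu$ be the empirical rewards, transitions and action frequencies. An unvisited pair is given reward 0 and a self-loop, and $\hat\mu$ is uniform at an unvisited state. A *backup* $B$ maps a vector of action values and a distribution on actions to a number. The corresponding tabular method solves
$$\hat Q=\hat r+\gamma\hat P\hat V,\qquad \hat V(s)=B\big(\hat Q(s,\cdot),\hat\mu(\cdot\mid s)\big),\tag{1}$$
and then extracts a policy. Our lower bounds restrict a method only through its behavior when $\mathcal A=\{0,1\}$.

**Definition 2 (Monotone backup).** A backup is monotone if $B((x,x),\cdot)=x$ for all $x$, and
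$$b(\Delta,p):=B\big((0,\Delta),(1-p,p)\big)$$
is nondecreasing in $\Delta\ge0$ and in $p\in(0,1)$.

**Definition 3 (Admissible policy).** A policy is admissible for $\hat Q$ if, at every state where both actions have empirical frequency at least $1/4$, an action with strictly larger $\hat Q$ is played with probability at least $1/4$.

A backup may depend arbitrarily on $n$ and $\gamma$. The greedy policy is admissible. So is every reweighting of $\hat\mu$ by a nondecreasing function of $\hat Q$, which includes advantage-weighted regression with any temperature and any clipping.

## 4 Sharp Rates for In-Sample Methods

### 4.1 Three backups

Fix a state, and let $\mathbb E_{\hat\mu}$ denote the average over actions.

**IQL.** For $\tau\in[1/2,1)$, put $\Gamma=\tau/(1-\tau)$. The backup is the $\tau$-expectile of $Q$, that is, the solution $V$ of
$$\Gamma\,\mathbb E_{\hat\mu}(Q-V)_+=\mathbb E_{\hat\mu}(V-Q)_+ .\tag{2}$$
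Let $w^*=\Gamma$ on $\{Q>V\}$ and $w^*=1$ elsewhere. For any weights $w\in[1,\Gamma]$,
$$\mathbb E_{\hat\mu}[w(Q-V)]\le\mathbb E_{\hat\mu}[w^*(Q-V)]=0 .$$
Thus $V=\max_w\mathbb E_{\hat\mu}[wQ]/\mathbb E_{\hat\mu}w$, and the maximum is attained by the policy $\hat\pi\propto w^*\hat\mu$.

**$\chi^2$ regularization.** For $\alpha>0$,
$$V=\max_\pi\big\{\mathbb E_\pi Q-\alpha\chi^2(\pi\|\hat\mu)\big\}=\min_v\Big\{v+\alpha+\frac{\mathbb E_{\hat\mu}(Q-v)_+^2}{4\alpha}\Big\}.\tag{3}$$
The second form is the Lagrangian dual. The maximizer is $\hat\pi=\hat\mu\,(Q-v)_+/(2\alpha)$, where $v$ normalizes it.

**KL regularization.** For $\alpha>0$,
$$V=\max_\pi\big\{\mathbb E_\pi Q-\alpha\,\mathrm{KL}(\pi\|\hat\mu)\big\}=\alpha\log\mathbb E_{\hat\mu}e^{Q/\alpha},\tag{4}$$
with maximizer $\hat\pi=\hat\mu\,e^{(Q-V)/\alpha}$.

In each case we call $\hat\pi$ the *implicit policy*. Each backup is nondecreasing in $Q$, commutes with adding constants, and fixes constants. Hence (1) has a unique solution, and it is bounded by $H$.

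Equations (2)–(4) show that the three backups are monotone and that their implicit policies are admissible. Other monotone backups include the mean, the maximum, the expected best of $k$ sampled actions, the maximum over actions with frequency above a threshold of at most $1/4$, and the mean under an exponentially tilted policy.

### 4.2 Upper bounds

Define the rates
$$\varepsilon_{\rm IQL}=N^{-1/4}e^{-\sqrt{\lambda N}},\qquad \varepsilon_{\chi^2}=N^{-1/2}e^{-\sqrt{2\lambda N}},\qquad \varepsilon_{\rm KL}=N^{-1}.$$
We write $\varepsilon_B$ for the rate associated with the backup $B$.

Our first result does not depend on how the estimates are computed. Given any $\hat Q:\mathcal S\times\mathcal A\to[-H,H]$ and any policy $\hat\mu$, put $V=B(\hat Q,\hat\mu)$ and
$$e=\hat Q-r-\gamma PV,\qquad h^2(s)=\sum_a\Big(\sqrt{\hat\mu(a|s)}-\sqrt{\mu(a|s)}\Big)^2,\qquad \eta=\mathbb E_\nu[e^2+h^2].\tag{5}$$

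**Proposition 1.** *Fix $c_0>0$. There is a constant $c=c(\gamma,c_0)$ with the following property. Let $B$ be the IQL backup with $\Gamma=1/\varepsilon_{\rm IQL}$, or the $\chi^2$ or KL backup with $\alpha=c\,\varepsilon_B$. Suppose that*

*i. the instance has coverage $C$, and*

*ii. the random estimates $\hat Q,\hat\mu$ satisfy $\mathbb E\eta\le e^{c_0\sqrt N}/n$.*

*Then, for large $n$, the implicit policy satisfies $\mathbb E\operatorname{SubOpt}(\hat\pi)\lesssim C\varepsilon_B$. The constant and the threshold on $n$ may depend on $c_0$.*

**Theorem 1.** *Suppose that the instance has coverage $C$ and $|\mathcal S||\mathcal A|\le e^{\sqrt N}$. Solve (1) with one of the three backups, tuned as in Proposition 1 with $c_0=3$. Then, for large $n$,*
$$\mathbb E\operatorname{SubOpt}(\hat\pi)\lesssim C\,\varepsilon_B .$$

All three methods are therefore consistent without pessimism, and their tuning does not require knowledge of $C$.

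### 4.3 Sharpness

We next show that no choice of parameter or admissible policy improves these rates. Call an instance *simple* if it has two actions, $O(\sqrt N)$ states and coverage 4.

**Theorem 2.** *For every large $n$ there is a simple instance on which, with probability at least $3/4$,*
$$\operatorname{SubOpt}(\pi)\gtrsim\varepsilon_{\rm IQL}$$
*holds simultaneously for all $\tau$ and all policies $\pi$ admissible for the IQL solution of (1). The same statement holds for the KL backup, with all $\alpha>0$ and the rate $\varepsilon_{\rm KL}$.*

### 4.4 A barrier for all monotone backups

The lower bound for $\chi^2$ regularization is a special case of a more general one.

**Theorem 3.** *Let $n$ be large.*

*i. For every monotone backup there is a simple instance on which, with probability at least $3/4$, every admissible policy has $\operatorname{SubOpt}(\pi)\gtrsim\varepsilon_{\chi^2}$.*

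*ii. There is one simple instance on which, with probability at least $3/4$, the bound $\operatorname{SubOpt}(\pi)\gtrsim\varepsilon_{\chi^2}/\sqrt N$ holds simultaneously for all monotone backups and all their admissible policies.*

*The constants do not depend on the backup.*

In words, Theorems 1–3 identify the worst-case rate of each of the three methods, and show that no monotone backup improves on $\chi^2$ regularization by more than a constant. The table gives these rates and the resulting sample sizes for accuracy $\epsilon\to0$.

| Method | Worst-case suboptimality | Logarithm of sample size |
|---|---|---|
| KL backup | $\Theta(1/N)$ | $\Theta(1/\epsilon)$ |
| IQL | $\Theta(N^{-1/4}e^{-\sqrt{\lambda N}})$ | $(1+o(1))\log^2(1/\epsilon)/\lambda$ |
| Best monotone backup ($\chi^2$) | $\Theta(N^{-1/2}e^{-\sqrt{2\lambda N}})$ | $(1+o(1))\log^2(1/\epsilon)/(2\lambda)$ |

For comparison, pessimistic value iteration has expected suboptimality $\tilde O(\sqrt{H^5|\mathcal S|C/n})$ [15]. On simple instances it needs only $\tilde O(\epsilon^{-2})$ samples.

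### 4.5 Extension: general function approximation

IQL is usually run by minimizing two regression losses,
$$\frac1n\sum_{i}\big(R_i+\gamma V(S_i')-Q(S_i,A_i)\big)^2\quad\text{in }Q,\qquad \frac1n\sum_i\psi_\tau\big(Q(S_i,A_i)-V(S_i)\big)\quad\text{in }V,$$
where $\psi_\tau(x)=|\tau-\mathbb I(x<0)|\,x^2$. Let $\mathcal Q,\mathcal V$ be finite classes of functions bounded by $H$, and let $\Pi$ be a finite class of policies. We use the usual completeness assumption [3].

**Theorem 4.** *Let $\Gamma=1/\varepsilon_{\rm IQL}$ and fix $c_1>0$. Suppose that*

*i. the instance has coverage $C$, and $\log(2|\mathcal Q||\mathcal V||\Pi|)\le e^{\sqrt N}$;*

*ii. $r+\gamma PV\in\mathcal Q$ for all $V\in\mathcal V$, and $B(Q,\mu)\in\mathcal V$ for all $Q\in\mathcal Q$;*

*iii. $\mu\in\Pi$, and $\hat\mu$ maximizes the likelihood over $\Pi$;*

*iv. each of $\hat Q\in\mathcal Q$ and $\hat V\in\mathcal V$ minimizes its loss, given the other, to within $\zeta$, where $\mathbb E\zeta\le e^{c_1\sqrt N}/n$.*

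*Then, for large $n$, the implicit policy of $(\hat Q,\hat\mu)$ satisfies $\mathbb E\operatorname{SubOpt}(\hat\pi)\lesssim C\varepsilon_{\rm IQL}$. The constant and the threshold on $n$ may depend on $c_1$.*

Condition iv says that training has approximately converged. Appendix C shows that such pairs exist. We do not claim that gradient descent finds one.

### 4.6 Practical Considerations

**Tuning.** Theorems 2 and 3(ii) hold for all parameter values on a single event. They therefore apply even when the parameter is selected by evaluating policies in the true environment.

**Knowing the behavior policy.** The lower bounds use only that $\hat\mu$ is within a factor of two of $\mu$. They are unchanged if $\mu$ is known and used in place of $\hat\mu$.

**Scope.** The rates are worst-case, the hard instances depend on $n$, and we have not optimized constants. The lower bounds concern solutions of (1). They do not cover regularization that acts more strongly on rarely visited states, which early stopping or weight decay might provide.

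## 5 The Hard Instances

All our lower bounds use one construction with two parts. A *chain* punishes a backup that trusts rare actions, and *probes* punish a backup that distrusts them.

The chain has length $L$ and probabilities $p_1,\dots,p_L\in(0,1/2]$. There are $I$ probes, with parameters $\Delta_i\in(0,1]$ and $q_i\in(0,1/2]$ and a common tolerance $\sigma\in(0,1)$. Put $\delta=10^{-4}$ and $\theta=\delta\gamma^{L+1}/3$. In the table, every unspecified reward is 0 and every unspecified transition goes to the sink $\bot$.

| State $s$ | $\rho(s)$ | $\mu(1\mid s)$ | Action 0 | Action 1 |
|---|---|---|---|---|
| $o$ | $1/3$ | $1/2$ | reward $\theta$ | go to $z_L$ |
| $z_k$, $1\le k\le L$ | 0 | $p_k$ | | go to $z_{k-1}$ |
| $z_0$ | 0 | $1/2$ | lottery | lottery |
| $y_i$ | $1/(3I)$ | $1/2$ | reward $\gamma q_i\Delta_i(1-\sigma/2)$ | go to $g_i$ with probability $q_i$ |
| $f_i$ | $1/(3I)$ | $1/2$ | reward 1 | go to $g_i$ |
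| $g_i$ | 0 | $q_i/2$ | | reward $\Delta_i$ |
| $\bot$ | 0 | $1/2$ | | |

The lottery pays $\delta$ with probability $1/(1+\delta)$ and $-1$ otherwise, so its mean is zero. We always choose the chain so that
$$n\,\nu(z_0)=\tfrac16\,n(1-\gamma)\gamma^{L+1}p_1\cdots p_L=1000 .\tag{6}$$

The chain is worthless, but the data usually contain no lost lottery. A backup that propagates the apparent gain to $o$ makes the wrong decision there. A backup that suppresses it also suppresses the real gain at some $g_i$, and makes the wrong decision at $y_i$. The states $f_i$ supply enough data at $g_i$ to keep the coverage bounded.

This trade-off explains the exponents. For IQL to have bias $\epsilon$, it must trust actions of probability about $\epsilon$. A chain of $L\approx\log(1/\epsilon)/\lambda$ such actions still passes a signal of size $\epsilon$, and its end has probability about $\epsilon^L$. A general monotone backup can require an action to be more frequent when its gain is smaller. The chain must then use $p_k\approx\gamma^{L-k}$, and its end has probability about $\epsilon^{L/2}$.

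## 6 Conclusion

We determined the worst-case rates of IQL and of $\chi^2$- and KL-regularized backups under single-policy coverage. All three are consistent, and none has polynomial sample complexity. The obstruction holds for every monotone backup, and $\chi^2$ regularization is optimal among them. Pessimistic methods, which also use how often each state was observed, are therefore superpolynomially more sample-efficient in the worst case.

## Appendix A. Upper bounds

In Lemmas 1–4, $\hat Q$ and $\hat\mu$ are fixed, $V=B(\hat Q,\hat\mu)$, and $e,h,\eta$ are as in (5). Note that $|V|\le H$ and $|e|\le2H$. Expectations over trajectories refer to fresh trajectories of the true process.

Let $\ell=\hat\pi/\hat\mu$ and $\ell_t=\ell(S_t,A_t)$. Define the penalty
$$\Omega(s)=\mathbb E_{\hat\pi}[\hat Q\mid s]-V(s).$$
It equals $0$ for IQL, $\alpha(\mathbb E_{\hat\pi}[\ell\mid s]-1)$ for $\chi^2$, and $\alpha\,\mathbb E_{\hat\pi}[\log\ell\mid s]$ for KL.

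**Lemma 1.** *At every state, $\mathbb E_{\hat\mu}(\hat Q-V)_+\le\beta$, where $\beta=2H/\Gamma$ for IQL and $\beta=2\alpha$ for the other two backups.*

*Proof.* For IQL, this follows from (2). For $\chi^2$, substituting $\ell=(\hat Q-v)_+/(2\alpha)$ in (3) gives $V=v+\alpha+\alpha\mathbb E_{\hat\mu}\ell^2\ge v$. Hence $\mathbb E_{\hat\mu}(\hat Q-V)_+\le2\alpha\mathbb E_{\hat\mu}\ell=2\alpha$. For KL, use $x_+\le e^x$ and $\mathbb E_{\hat\mu}e^{(\hat Q-V)/\alpha}=1$. ∎

**Lemma 2.** *For every $t\ge0$, $\ \gamma^t\,\mathbb E_{\hat\mu}\,e^2(S_t,A_t)\le2^{t+4}H^3\eta$.*

*Proof.* Let $m_t$ and $\hat m_t$ be the laws of $(S_t,A_t)$ under $\mu$ and $\hat\mu$. We claim that $\hat m_t\le2^{t+1}m_t+\varphi_t$ for a nonnegative measure $\varphi_t$ of mass at most $\sum_{j\le t}2^{j+1}\mathbb E_\mu h^2(S_j)$.

Suppose the claim holds at time $t-1$. Then the law of $S_t$ under $\hat\mu$ is at most $2^t$ times its law under $\mu$, plus a measure with the mass of $\varphi_{t-1}$. The same is true at $t=0$ with $\varphi_{-1}=0$. Multiply both parts by $\hat\mu(a|s)$, and in the first part use
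$$\hat\mu\le2\mu+2\big(\sqrt{\hat\mu}-\sqrt\mu\big)^2 .$$
This proves the claim at time $t$.

By the definition of $\nu$, we have $m_j\le H\gamma^{-t}\nu$ for $j\le t$. Since $e^2\le4H^2$,
$$\gamma^t\,\mathbb E_{\hat\mu}e^2(S_t,A_t)\le H\big(2^{t+1}\mathbb E_\nu e^2+4H^2\,2^{t+2}\mathbb E_\nu h^2\big)\le2^{t+4}H^3\eta.\qquad∎$$

**Lemma 3.** *Suppose the instance has coverage $C$. Let $M\ge1$, $\epsilon\in(0,1)$ and $\kappa=1+(\log2)/\lambda$. Let $T=\inf\{t\ge0:\ell_0\cdots\ell_t>M\}$, with $\gamma^\infty=0$. Then*
$$\operatorname{SubOpt}(\hat\pi)\le HC\beta+O\big(C\sqrt\eta+\epsilon+M\eta\,\epsilon^{-\kappa}\big)+W,$$
*where*
$$W=\mathbb E_{\hat\pi}\Big[2H^2\gamma^T-\sum_{t\ge0}\gamma^t\Omega(S_t)\Big].$$

*Proof.* For every policy $\pi$, telescoping gives
$$J(\pi)-\mathbb E_\rho V=\mathbb E_\pi\sum_{t\ge0}\gamma^t\,(\hat Q-V-e)(S_t,A_t).\tag{7}$$
For $\pi^*$, coverage bounds the right side by $HC\big(\mathbb E_\nu(\hat Q-V)_++\sqrt\eta\big)$. By Cauchy–Schwarz, $\|\hat\mu(\cdot|s)-\mu(\cdot|s)\|_1\le2h(s)$. Lemma 1 therefore gives
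$$\mathbb E_\nu(\hat Q-V)_+\le\beta+4H\sqrt\eta .$$

For $\hat\pi$, the right side of (7) equals $\mathbb E_{\hat\pi}\sum_t\gamma^t(\Omega(S_t)-e_t)$, where $e_t=e(S_t,A_t)$. Let $K=\lceil\log(1/\epsilon)/\lambda\rceil$. The times $t\ge\min(T,K)$ contribute at most $2H^2(\gamma^T+\epsilon)$ to $\sum_t\gamma^t|e_t|$.

On $\{t<T\}$, the likelihood ratio of the trajectory through time $t$ is at most $M$. Using $|e_t|\le\epsilon+e_t^2/\epsilon$ and then Lemma 2,
$$\sum_{t<K}\gamma^t\,\mathbb E_{\hat\pi}\big[|e_t|\,\mathbb I(t<T)\big]\le H\epsilon+\frac M\epsilon\sum_{t<K}\gamma^t\,\mathbb E_{\hat\mu}e_t^2\le H\epsilon+\frac M\epsilon\,2^{K+4}H^3\eta .$$
Finally, $2^K\le2\epsilon^{1-\kappa}$. Subtracting the two instances of (7) proves the lemma. ∎

**Lemma 4.** *For IQL with $\Gamma$ large enough in terms of $\gamma$, put*
$$D=\log\Gamma-\log\log\Gamma+\log(4\lambda H).$$
*Then $\mathbb E_{\hat\pi}\gamma^T\le\gamma^{-1}M^{-\lambda/D}$.*

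*Proof.* Take $\Gamma$ large enough that $\log2\le\frac12\log\Gamma\le D\le\log\Gamma$, and let $\xi=\lambda/D$. We first show that, at every state,
$$\mathbb E_{\hat\pi}[\ell^\xi\mid s]\le e^{\xi D}=1/\gamma.\tag{8}$$
The weight $w^*$ takes only the values $1$ and $\Gamma$. Let $u$ be the $\hat\mu$-probability of the value $\Gamma$, and let $\bar w=1+u(\Gamma-1)$, so that $\ell=w^*/\bar w$.

If $u>1/2$, then $\ell\le2\le e^D$, and (8) holds. If $u\le1/2$, then $\Gamma^{-\xi}\le\gamma$ gives
$$\mathbb E_{\hat\pi}[\ell^\xi\mid s]=\Big(\frac\Gamma{\bar w}\Big)^{\xi}\Big(1-\frac{(1-u)(1-\Gamma^{-\xi})}{\bar w}\Big)\le\Big(\frac\Gamma{\bar w}\Big)^\xi\exp\Big(-\frac1{2H\bar w}\Big).$$
Since $\log\bar w+x/\bar w\ge\log x$ for all $x>0$,
$$\frac1\xi\log\mathbb E_{\hat\pi}[\ell^\xi\mid s]\le\log\Gamma-\log\bar w-\frac{D}{2\lambda H\bar w}\le\log\Gamma-\log\frac D{2\lambda H}\le D.$$
This proves (8).

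It follows that $X_t=\gamma^{t+1}(\ell_0\cdots\ell_t)^\xi$ is a nonnegative supermartingale under $\hat\pi$, with $X_{-1}=1$. Optional stopping gives
$$1\ge\mathbb E_{\hat\pi}[X_T\,\mathbb I(T<\infty)]\ge\gamma M^\xi\,\mathbb E_{\hat\pi}\gamma^T.\qquad∎$$

**Proof of Proposition 1.** In Lemma 3, take
$$\epsilon=e^{-2\sqrt{\lambda N}},\qquad M=n\,e^{-c_0\sqrt N}\epsilon^{\kappa+1}.$$
Then $\log M=N-O(\sqrt N)$. By assumption ii, the $O(\cdot)$ term has expectation $O(C\epsilon)$, and $\epsilon\lesssim\varepsilon_B$ for all three rates. Also $\beta\lesssim\varepsilon_B$. It remains to show that $W\lesssim\varepsilon_B$.

*IQL.* Here $\Omega=0$ and $D=\sqrt{\lambda N}-\frac14\log N+O(1)$. Hence
$$\frac{\lambda\log M}{D}=\sqrt{\lambda N}+\tfrac14\log N+O(1),$$
and Lemma 4 gives $W\lesssim\varepsilon_{\rm IQL}$.

*$\chi^2$ backup.* Here
$$W=\alpha H+\mathbb E_{\hat\pi}\Big[2H^2\gamma^T-\alpha\sum_t\gamma^t\ell_t\Big].$$
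On $\{T<\infty\}$, put $j=T+1$. Also put $\omega=\sqrt{2\lambda\log M}=\sqrt{2\lambda N}+O(1)$. The inequality of arithmetic and geometric means gives
$$\sum_{t\le T}\gamma^t\ell_t\ge j\,\gamma^{T/2}M^{1/j}=\gamma^{T+1/2}\,j\exp\Big(\frac{\lambda j}2+\frac{\omega^2}{2\lambda j}\Big).$$
The exponent is always at least $\omega$. If $j\ge\omega/(4\lambda)$, then $j\exp(\cdot)\ge\omega e^\omega/(4\lambda)$. Otherwise the exponent is at least $2\omega$, and $j\exp(\cdot)\ge\omega e^\omega$.

In both cases, $\sum_{t\le T}\gamma^t\ell_t\gtrsim\gamma^T/\varepsilon_{\chi^2}$. For a large enough constant $c$, the bracket in $W$ is therefore nonpositive on every trajectory. Thus $W\le\alpha H$.

*KL backup.* At every state, $\mathbb E_{\hat\pi}(\log\ell)_-=\mathbb E_{\hat\mu}[\ell(\log\ell)_-]\le1$. Hence
$$W\le\alpha H+\mathbb E_{\hat\pi}\Big[2H^2\gamma^T-\alpha\sum_t\gamma^t(\log\ell_t)_+\Big].$$
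The sum is at least $\gamma^T\log M$. For $c\ge4H^2$ and large $n$, the bracket is nonpositive, and again $W\le\alpha H$. ∎

**Proof of Theorem 1.** Let $n(s,a)$ and $n(s)$ be the visit counts. The solution of (1) has $V=\hat V$, so
$$|e|\le|\hat r-r|+H\|\hat P-P\|_1 .$$
Given $n(s,a)=k\ge1$, we have $\mathbb E|\hat r-r|^2\le1/k$ and $\mathbb E\|\hat P-P\|_1^2\le|\mathcal S|/k$. Using $e^2\le4H^2$ when $k=0$, we obtain
$$\mathbb E[e^2(s,a)\mid n(s,a)]\le\frac{8H^2|\mathcal S|}{n(s,a)+1}.$$

Given $n(s)=k\ge1$, we have $\mathbb Eh^2(s)\le\mathbb E\chi^2(\hat\mu\|\mu)\le|\mathcal A|/k$. Since $h^2\le2$ always,
$$\mathbb E[h^2(s)\mid n(s)]\le\frac{2|\mathcal A|}{n(s)+1}.$$

A binomial$(n,p)$ variable $X$ satisfies $\mathbb E[1/(X+1)]\le1/(np)$. Summing against $\nu$ gives
$$\mathbb E\eta\le10H^2|\mathcal S|^2|\mathcal A|/n\le e^{3\sqrt N}/n$$
for large $n$. Proposition 1 now applies. ∎

## Appendix B. Lower bounds

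**Lemma 5.** *Every instance of Section 5 has coverage 4.*

*Proof.* All chain states have true value 0. An optimal policy plays 0 at $o$, $f_i$ and $\bot$, and plays 1 at $y_i$ and $g_i$. It never enters the chain.

The states $o,y_i,f_i$ occur only at time 0, so the occupancy ratio there is 2. At $(g_i,1)$, the optimal occupancy is $(1-\gamma)\gamma q_i/(3I)$. The route through $f_i$ alone gives $\nu(g_i,1)\ge(1-\gamma)\gamma q_i/(12I)$.

Finally, $d^{\pi^*}(\bot,0)\le\gamma$. The behavior policy is absorbed at time 1 with probability at least $1/2$, so $\nu(\bot,0)\ge\gamma/4$. ∎

**Lemma 6.** *Suppose that (6) holds and that $I$, $1/\sigma$ and all $1/q_i$ are at most $n^{1/10}$. For large $n$, there is an event of probability at least $3/4$ on which the following holds for every monotone backup and every admissible policy $\pi$. Define*
$$x_1=\gamma\delta,\qquad x_{k+1}=\gamma\,b(x_k,p_k/2)\quad(1\le k\le L).$$

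*(a) If $x_{L+1}>\theta$, then $\operatorname{SubOpt}(\pi)\ge\theta/12$.*

*(b) If $b(\Delta_i,q_i)\le(1-\sigma)\Delta_i$ for some $i$, then $\operatorname{SubOpt}(\pi)\ge\gamma q_i\Delta_i\sigma/(24I)$.*

*Proof.* **Step 1: the event.** We require three things:

- Every count $n(s,a)$ lies in $[\frac23n\nu(s,a),\frac43n\nu(s,a)]$.
- Every observed lottery pays $\delta$.
- For all $i$, $\hat P(g_i\mid y_i,1)\le q_i(1+\sigma/2)$.

By Chebyshev's inequality, the first requirement fails at $(s,a)$ with probability at most $9/(n\nu(s,a))$. Each action at $z_0$ has expected count 500. Since $\nu(z_{k-1})=\gamma p_k\nu(z_k)$ and $p_k\le1/2$, each action at $z_k$ has expected count at least $1000\cdot2^{k-1}$. The chain therefore contributes failure probability at most $0.072$. Each of the $O(I)$ other pairs has $\nu(s,a)\gtrsim\min_iq_i/I$, so together they contribute $o(1)$.

The expected number of lost lotteries is at most $1000\delta=0.1$.

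Given counts that meet the first requirement, Chebyshev's inequality bounds the failure probability of the third by
$$\sum_i\frac4{\sigma^2q_i\,n(y_i,1)}\lesssim\frac{I^2}{\sigma^2n\min_iq_i}=o(1).$$
The total failure probability is below $1/4$ for large $n$.

**Step 2: the estimated values.** On this event every pair is observed, and $\mu/2\le\hat\mu\le2\mu$. At the sink, (1) gives $\hat V(\bot)=\gamma\hat V(\bot)$, so $\hat V(\bot)=0$. The rest of the process is acyclic, so (1) determines all other values.

We have $\hat V(z_0)=\delta$, and hence $\hat Q(z_1,1)=x_1$. For $k\ge1$, $\hat Q(z_k,0)=0$ and $\hat\mu(1|z_k)\ge p_k/2$. If $\hat Q(z_k,1)\ge x_k$, monotonicity gives $\hat V(z_k)\ge b(x_k,p_k/2)$. By induction,
$$\hat Q(o,1)\ge x_{L+1}.$$
Likewise, $\hat\mu(1|g_i)\le q_i$ gives $0\le\hat V(g_i)\le b(\Delta_i,q_i)$.

**Step 3: the decisions.** Both actions at $o$ and at $y_i$ have empirical frequency at least $1/4$.

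In case (a), $\hat Q(o,1)>\theta=\hat Q(o,0)$, so $\pi(1|o)\ge1/4$. This action loses $\theta$, and $\rho(o)=1/3$.

In case (b),
$$\hat Q(y_i,1)\le\gamma q_i\Delta_i(1+\sigma/2)(1-\sigma)<\hat Q(y_i,0),$$
so $\pi(0|y_i)\ge1/4$. This action loses $\gamma q_i\Delta_i\sigma/2$, and $\rho(y_i)=1/(3I)$. ∎

In each application below, $I$, $1/\sigma$ and $1/q_i$ are at most $e^{O(\sqrt N)}$, so Lemma 6 applies. The instance has $L+3I+3=O(\sqrt N)$ states, so it is simple by Lemma 5.

**Proof of Theorem 2.** For both backups we use one probe, with $\Delta_1=1$ and $q_1=1/2$.

*IQL.* Equation (2) gives
$$b(\Delta,p)=\frac{\Gamma p}{\Gamma p+1-p}\,\Delta .$$
Take $L=\lceil\sqrt{N/\lambda}+(\log N)/(4\lambda)\rceil$, and let $p_1=\dots=p_L=p$ solve (6). Then $p\asymp e^{-N/L}$, and
$$N/L=\sqrt{\lambda N}-\tfrac14\log N+O(1).$$
In particular, $p\le1/2$ for large $n$. Put $\sigma=1/(1+2L/p)$. Both $\theta$ and $\sigma$ are of order $\varepsilon_{\rm IQL}$.

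If $\tau\le1-\sigma$, then $b(1,1/2)=\tau\le1-\sigma$, and Lemma 6(b) gives suboptimality $\gtrsim\sigma$.

Otherwise $\Gamma>2L/p$, so $b(\Delta,p/2)\ge\Delta L/(L+1)$. Then
$$x_{L+1}\ge\delta\gamma^{L+1}\Big(\frac L{L+1}\Big)^L\ge\frac{\delta\gamma^{L+1}}e>\theta,$$
and Lemma 6(a) applies.

*KL backup.* Take $L=1$, so that (6) gives $p_1=6000H/(\gamma^2n)$. Put $\alpha_0=\gamma\delta/(2N)$ and $\sigma=\alpha_0/2$.

Suppose $\alpha\le\alpha_0$. Equation (4) gives $b(\Delta,p_1/2)\ge\Delta-\alpha\log(2/p_1)\ge\Delta-\alpha N$. Thus $x_2\ge\gamma^2\delta/2>\theta$, and Lemma 6(a) gives constant suboptimality.

Now suppose $\alpha>\alpha_0$. The backup is nonincreasing in $\alpha$, so for large $n$,
$$b(1,1/2)\le1-\alpha_0\log\frac2{1+e^{-1/\alpha_0}}\le1-\sigma .$$
Lemma 6(b) gives suboptimality $\gtrsim1/N$.

For both backups, neither the instance nor the event depends on the tuning parameter. ∎

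**Proof of Theorem 3.** Let $L_*=\sqrt{2N/\lambda}$ and $L=\lfloor L_*-1-1/\lambda\rfloor$. Put $p_k=u\gamma^{L-k}$, where $u$ solves (6). Taking logarithms in (6),
$$\log u=-\frac NL+\frac{\lambda(L+1)}2+O(1/L)=-\lambda(L_*-L)+\frac\lambda2+o(1).$$
Since $1+1/\lambda\le L_*-L<2+1/\lambda$, we have $u\asymp1$, and $u\le1/2$ for large $n$.

Set $\sigma=1/(L+1)$ and
$$\Delta_k=\delta\gamma^k(1-\sigma)^{k-1}\quad(1\le k\le L+1),\qquad q_k=p_k/2\quad(1\le k\le L).$$
Because $(1-\sigma)^L\ge1/e$, we have $\Delta_{L+1}>\theta$. Moreover, uniformly in $k\le L$,
$$q_k\Delta_k\sigma\asymp\gamma^L/L\asymp\varepsilon_{\chi^2}.\tag{9}$$

Every monotone backup falls into one of two cases.

*Case 1: $b(\Delta_k,q_k)>(1-\sigma)\Delta_k$ for all $k\le L$.* We have $x_1=\Delta_1$. If $x_k\ge\Delta_k$, then monotonicity gives $x_{k+1}\ge\gamma b(\Delta_k,q_k)\ge\Delta_{k+1}$. Hence $x_{L+1}>\theta$. Whichever probes are included, Lemma 6(a) gives suboptimality $\gtrsim\gamma^L\gtrsim\varepsilon_{\chi^2}$.

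*Case 2: $b(\Delta_k,q_k)\le(1-\sigma)\Delta_k$ for some $k\le L$.* If the instance includes the probe $(\Delta_k,q_k)$, then Lemma 6(b) and (9) give suboptimality $\gtrsim\varepsilon_{\chi^2}/I$.

For part i, the case and the index $k$ depend only on the backup. Use the single probe $k$ in Case 2 and the single probe 1 in Case 1, so that $I=1$. For part ii, include all $L$ probes, so that $I=L\asymp\sqrt N$. ∎

## Appendix C. Function approximation

**Proof of Theorem 4.** We verify assumption ii of Proposition 1. Write $\|\cdot\|$ for the $L^2(\nu)$ norm, and put $\Lambda=\log(2|\mathcal Q||\mathcal V||\Pi|)$.

**Step 1: the regressions.** Let $\{Z_g:g\in G\}$ be a finite family of functions of one transition, with $|Z_g|\le v$ and $\mathbb EZ_g^2\le v\,\mathbb EZ_g$. Let $\bar Z_g$ be the sample means. Bernstein's inequality gives $\mathbb P(\mathbb EZ_g-2\bar Z_g>x)\le e^{-c'nx/v}$ for all $x>0$ and a universal $c'>0$. A union bound and integration give
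$$\mathbb E\max_g(\mathbb EZ_g-2\bar Z_g)_+\lesssim v\log(2|G|)/n.\tag{10}$$

We apply (10) twice, with $G=\mathcal Q\times\mathcal V$.

First, let $Z_g$ be the squared loss of $Q$ minus that of $r+\gamma PV$, both with target $R+\gamma V(S')$. Then $\mathbb EZ_g=\|Q-r-\gamma PV\|^2$, and we may take $v\lesssim1$.

Second, let $Z_g$ be the expectile loss of $V$ minus that of $B(Q,\mu)$, both with target $Q$. The function $\psi_\tau(x)-(1-\tau)x^2$ is convex, and $B(Q,\mu)$ minimizes the conditional expected loss. Hence $\mathbb EZ_g\ge(1-\tau)\|V-B(Q,\mu)\|^2$. Also $|Z_g|\le4H|V-B(Q,\mu)|$, so we may take $v\lesssim\Gamma$.

By assumptions ii and iv, both sample means are at most $\zeta$ at $g=(\hat Q,\hat V)$. Therefore
$$\mathbb E\|\hat Q-r-\gamma P\hat V\|^2+\mathbb E\|\hat V-B(\hat Q,\mu)\|^2\lesssim\Gamma^2(\Lambda/n+\mathbb E\zeta).$$

**Step 2: the behavior policy.** For $\pi\in\Pi$, define $h_\pi$ as in (5) with $\pi$ in place of $\hat\mu$. The square root of the sample likelihood ratio of $\pi$ to $\mu$ has mean $(1-\|h_\pi\|^2/2)^n$. The likelihood ratio of $\hat\mu$ to $\mu$ is at least 1. Markov's inequality and a union bound give $\mathbb P(\|h\|^2>x)\le|\Pi|e^{-nx/2}$, so $\mathbb E\|h\|^2\lesssim\Lambda/n$.

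**Step 3: the residual.** At a fixed state, the function
$$x\mapsto\mathbb E_\mu\big[\Gamma(\hat Q-x)_+-(x-\hat Q)_+\big]$$
has slope at most $-1$. On $[-H,H]$, replacing $\mu$ by $\hat\mu$ changes it by at most $2H\Gamma\|\hat\mu-\mu\|_1\le4H\Gamma h$. Thus $V=B(\hat Q,\hat\mu)$ satisfies $|V-B(\hat Q,\mu)|\le4H\Gamma h$.

The flow equation for $\nu=d^\mu$ gives $\gamma\sum_{s,a}\nu(s,a)P(s'|s,a)\le\nu(s')$. By Jensen's inequality, $\|\gamma Pf\|\le\|f\|$ for every function $f$ of the state. Since
$$e=(\hat Q-r-\gamma P\hat V)+\gamma P(\hat V-V),$$
we obtain
$$\mathbb E\eta\lesssim\Gamma^2(\Lambda/n+\mathbb E\zeta).$$
Because $\Gamma=e^{O(\sqrt N)}$, this is at most $e^{c_0\sqrt N}/n$ for some $c_0=c_0(\gamma,c_1)$. The IQL tuning does not depend on $c_0$, so Proposition 1 completes the proof. ∎

Finally, we check that condition iv can be met. Alternating the two population updates in assumption ii converges to their unique fixed point and stays in the finite classes. The fixed point therefore belongs to $\mathcal Q\times\mathcal V$. At this pair, each empirical loss exceeds its minimum by at most $\max_g(-\bar Z_g)$. By (10), this quantity has expectation $O(\Gamma\Lambda/n)$, which is at most $e^{c_1\sqrt N}/n$ for a suitable $c_1=c_1(\gamma)$.
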